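# Effective Codimension and the Exact Metric Entropy of Stratified Variation Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric entropy of an infinite-width model is controlled by the smoothness of its map from parameters to features. A recent stratified entropy law lets this smoothness deteriorate near a bad set of codimension $\nu$. It gives an upper bound in Hilbert space when the deterioration is slow enough. We determine the exact worst-case order of the entropy numbers under the same smoothness hypotheses, for all values of the exponents and with no side condition. The answer is obtained by replacing $\nu$ with an explicit *effective codimension*, which has four regimes, and by inserting a logarithm in two critical cases. This settles the open problem of what happens beyond the side condition. It also strictly improves the known exponent in part of the range where that condition holds, because a thin bad set cannot support all the roughness that the hypotheses appear to allow. For regular bad sets, including all submanifolds of codimension at least two, we prove a stronger law that is sharp for each such set. The upper bounds extend to Banach spaces of nontrivial type, and the lower bounds yield matching minimax regression rates.

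## 1 Introduction

Let $\Phi:\theta\mapsto\phi_\theta$ be a feature map on a $p$-dimensional parameter domain. The two-layer networks of arbitrary width whose outer weights have $\ell^1$ norm at most one generate the variation ball

$$\mathcal F(\Phi)=\overline{\operatorname{aco}}\{\phi_\theta\}_\theta .$$

If $\Phi$ has smoothness $s$ as a map into a Hilbert space, then the entropy numbers satisfy $e_m(\mathcal F(\Phi))\lesssim m^{-1/2-s/p}$ (Siegel & Xu, 2024).

In $L^2(P_X)$ the smoothness depends on the data and may vary with $\theta$. Anonymous (2026) models this by assuming smoothness $s_0$ everywhere and smoothness $s_1\ge s_0$ off a set $B$ of codimension $\nu$, with a constant that grows like $\operatorname{dist}(\theta,B)^{-\kappa}$. The main theorem of that paper is

$$e_m\lesssim m^{-1/2-\gamma^\star},\qquad \gamma^\star=\min\Big\{\frac{s_1}{p},\frac{s_0}{p-\nu}\Big\},$$

under the side condition

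$$\kappa<\nu s_1/p. \tag{†}$$

This leaves two questions, and we answer both.

**First: what happens without (†)?** This is Open Problem 19 of Anonymous (2026). When $\kappa>s_1-s_0$, the map can be rough at scale $t$ up to distance $t^{(s_1-s_0)/\kappa}$ from $B$. The bad set then behaves as if its codimension were smaller than $\nu$.

**Second: is $\gamma^\star$ optimal under (†)?** In general it is not. The term $s_0/(p-\nu)$ treats every cube that touches $B$ as maximally rough. But when $\kappa<s_1-s_0$, a cube can be that rough only if it contains a substantial part of $B$, and a thin set cannot supply all the cubes at once. The bad set then behaves as if its codimension were larger than $\nu$.

One number, the effective codimension $\nu_*$, captures both effects. In Hilbert space the exact worst-case order is

$$m^{-1/2}\Big(\frac{\log^\lambda(2m)}{m}\Big)^{\gamma},\qquad \gamma=\min\Big\{\frac{s_1}{p},\frac{s_0}{(p-\nu_*)_+}\Big\},\qquad \lambda\in\{0,1\}.$$

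**Contributions.**

1. **The exact stratified law** (Theorem 4). We prove matching upper and lower bounds for all exponents, including the logarithmic cases.
2. **A stronger law for regular bad sets** (Theorem 5). If $B$ is a submanifold of codimension at least two, then (†) already gives the undegraded exponent $s_1/p$, however small $s_0$ is.
3. **A counting principle** (Proposition 6). It bounds the entropy using polynomial approximation along *most* coordinate lines in each cube.
4. **Consequences for learning** (Corollaries 10 and 11). These cover $\mathrm{ReLU}^k$ features with smooth pre-activations and the worst-case minimax risk.

## 2 Setup, Background, and What Is New

**Notation.** The parameter domain is $\mathbb T^p$, and we identify functions and sets on it with their periodic lifts to $\mathbb R^p$. The target $V$ is a real Banach space of Rademacher type $\tau\in(1,2]$, and $\beta=1-1/\tau$. For a Hilbert space, $\beta=1/2$. The entropy number $e_m(K)$ is the infimum of the radii for which $2^{m-1}$ balls cover $K$. For a nonempty closed set $B$, put $\rho(\theta)=\operatorname{dist}(\theta,B)$ and $B_\delta=\{\rho\le\delta\}$. We write $\Delta_h^M$ for the $M$-th forward difference.

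**Definition 1** (Stratified class; Anonymous, 2026, Def. 2)**.** Fix $\nu\in[0,p]$, $s_1\ge s_0>0$, $\kappa\ge0$, an integer $M>s_1$, and constants $A,C_B>0$ and $c_0\ge1$. A map $\Phi:\mathbb T^p\to V$ belongs to $\mathcal S(V)$ if there is a nonempty closed set $B$ such that, for all $\theta$, $0<\delta\le1$ and $0<|h|\le1$:

- (S0) $\|\Phi(\theta)\|\le A$;
- (S1) $|B_\delta|\le C_B\delta^\nu$;
- (S2) $\|\Delta_h^M\Phi(\theta)\|\le A|h|^{s_0}$;
- (S3) $\|\Delta_h^M\Phi(\theta)\|\le A|h|^{s_1}D^{-\kappa}$ whenever $D:=\operatorname{dist}([\theta,\theta+Mh],B)\ge c_0|h|$.

The original definition uses moduli on cubes of side $3Mt$, and our segment form implies it directly. Conversely, enclosing a segment in such a cube with $t=|h|$ recovers our form, with $A$ and $c_0$ replaced by $2^\kappa A$ and $2(c_0+3M\sqrt p)$. Maps in $\mathcal S(V)$ are continuous by (S0), (S2) and Marchaud's inequality, whose proof applies to any bounded function.

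**The baseline.** The result we improve is the following.

**Theorem 2** (Anonymous, 2026, Thm. 3)**.** *If $H$ is a Hilbert space, $\Phi\in\mathcal S(H)$ and (†) holds, then $e_m(\mathcal F(\Phi))\lesssim A\,m^{-1/2-\gamma^\star}$.*

| | Siegel & Xu (2024) | Anonymous (2026) | Theorem 4 |
|---|---|---|---|
| target | type 2 | Hilbert | any type $\tau>1$ |
| smoothness | uniform | stratified | stratified |
| side condition | none | (†) | none |
| bad-set term | none | $s_0/(p-\nu)$ | $s_0/(p-\nu_*)_+$ |
| matching lower bound | $\mathrm{ReLU}^k$ dictionaries | uniform smoothness only | all exponents |

Table 1: Comparison with the two closest results.

### 2.1 Related work

**Convex-hull entropy.** The factor $m^{-\beta}$ comes from the Maurey–Carl estimate for finite dictionaries (Carl, 1985). Summing that estimate over scales is the method of Carl et al. (1999), Siegel & Xu (2024) and Anonymous (2026), and we use it as well. Our contribution lies in the choice of the dictionaries and in counting their elements. Grouping cubes by the size of their error goes back to Birman & Solomyak (1967).

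**Location-dependent smoothness.** Leopold & Skrzypczak (2011) compute entropy numbers for embeddings of 2-microlocal spaces. Vasil'eva (2015) treats Sobolev spaces weighted by the distance to a regular fractal. Those works concern embeddings of scalar function spaces, whereas we cover the hull of a vector-valued map and allow irregular bad sets. The weighted variation spaces of DeVore et al. (2025) and Yang & Shi (2026) reweight the specific ReLU dictionary.

**Approximation along most lines.** Passing from most coordinate lines to a multivariate polynomial is the idea behind low-degree testing (Babai et al., 1991; Rubinfeld & Sudan, 1996). Measuring oscillation by quantiles is due to Strömberg (1979) and others. Lemma 15 combines these two ideas.

**Removable sets.** Our thresholds $\nu=1$ and $\nu=M-s_0$ are of the kind familiar from the theory of removable singularities (Harvey & Polking, 1970). We need a quantitative version that counts the rough cubes at each scale.

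## 3 The Exact Stratified Entropy Law

Throughout, put

$$\sigma=s_1-\kappa,\qquad a=M-s_0>0,\qquad b=M-\sigma>0 .$$

The number $\sigma$ is the smoothness that (S3) provides at scale $t$ and at distance about $t$ from $B$. Note that $a-b=\sigma-s_0$.

**Definition 3** (Effective codimension)**.** Set

$$
\nu_*=\begin{cases}
\nu\,\dfrac{s_1-s_0}{\kappa} & \text{(I)}\quad \sigma<s_0,\\[2mm]
\nu & \text{(II)}\quad \sigma=s_0,\ \text{ or }\ \sigma>s_0\text{ and }\nu\le\min\{1,a\},\\[2mm]
\nu\,\dfrac ab & \text{(III)}\quad \sigma>s_0,\ \nu>\min\{1,a\},\ \nu\ge b,\\[2mm]
1+(\nu-1)\dfrac{a-1}{b-1} & \text{(IV)}\quad \sigma>s_0,\ 1<\nu<b.
\end{cases}
$$

These cases are disjoint. They are exhaustive because $\sigma>s_0$ implies $b<a$. Put

$$q=\max\Big\{\frac p{s_1},\frac{p-\nu_*}{s_0}\Big\},\qquad \gamma=\frac1q .$$

Let $\lambda=1$ in the following two cases, and $\lambda=0$ otherwise:

- (L1) $\sigma\le s_0<s_1$ and $\kappa=\nu s_1/p$;
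- (L2) $\sigma>s_0$, $\nu=b>1$ and $(p-a)/s_0\ge p/s_1$.

**Theorem 4** (Exact stratified entropy)**.** *Let $r_m=m^{-\beta}\big(\log^\lambda(2m)/m\big)^{\gamma}$.*

*(a) Every $\Phi\in\mathcal S(V)$ satisfies $e_m(\mathcal F(\Phi))\le CA\,r_m$ for all $m\ge1$. The constant depends only on $p,\nu,s_0,s_1,\kappa,M,C_B,c_0,\tau$ and the type constant of $V$.*

*(b) Suppose that $C_B$ exceeds a constant depending only on $p,\nu,s_0,s_1,\kappa,M$. Then*

$$\sup_{\Phi\in\mathcal S(\ell_\tau)}e_m(\mathcal F(\Phi))\asymp A\,r_m .$$

*(c) In (b), a single map attains this order for all $m$ simultaneously, except possibly when $\sigma>s_0$ and either $\nu=\min\{1,a\}$ or $\nu=b>1$.*

The extremal bad sets in regimes (III) and (IV) are strongly clustered, and excluding such clustering improves the law further. Call $B$ *regular* if

$$|B_\delta\cap Q|\le C_B(\delta/t)^\nu|Q|\quad\text{for all cubes $Q$ of side $t$ and all }0<\delta\le t\le1 .$$

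Compact $C^1$ submanifolds of codimension $\nu$ are regular, as are Ahlfors regular sets of dimension $p-\nu$. Let $\bar q,\bar\gamma,\bar\lambda$ be the quantities of Definition 3 computed with $s_0$ replaced by $\bar s=\max\{s_0,\sigma\}$.

**Theorem 5** (Regular bad sets)**.** *Let $\Phi\in\mathcal S(V)$ have a regular bad set, and let $\nu>\min\{1,a\}$. Then*

$$e_m(\mathcal F(\Phi))\lesssim A\,m^{-\beta}\big(\log^{\bar\lambda}(2m)/m\big)^{\bar\gamma}.$$

*Under (†) the right side equals $A\,m^{-\beta-s_1/p}$. Conversely, for every closed $B$ with $|B_\delta|\asymp\delta^\nu$, some $\Phi\in\mathcal S(\ell_\tau)$ with bad set $B$ satisfies the reverse inequality for all $m$.*

The proofs are in Appendices A–C. The upper bounds rest on one estimate that makes no reference to $B$.

For a segment $I$, let $E(I)$ be the supremum, over functionals $f\in V^*$ with $\|f\|\le1$, of the uniform distance on $I$ from $f\circ\Phi$ to the univariate polynomials of degree less than $M$. A *fibre* of a dyadic cube $Q$ is a segment that is parallel to a coordinate axis and joins two opposite faces. Fix $\eta=2^{-p-2}p^{-1}(2M^2)^{-p}$ and define

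$$u_Q=\min\{u\ge0:\ \text{in each direction, at most a fraction $\eta$ of the fibres $\ell$ of $Q$ have }E(\ell)>u\}.$$

Dyadic cubes are half-open. For the root $Q=[0,1)^p$ we instead set $u_Q=\sup\|\Phi\|$.

Call a nonnegative family $(v_Q)$ *$(q,\lambda)$-sparse* if there are weights $w_Q\in[0,1]$, positive wherever $v_Q>0$, such that

$$\sum_{Q\ni\theta:\ 2^{-l-1}<w_Q\le2^{-l}}v_Q\lesssim2^{-l},\qquad \#\{Q:w_Q>\varepsilon\}\lesssim\varepsilon^{-q}\log^\lambda(2/\varepsilon), \tag{1}$$

uniformly in $\theta$, $l\ge0$ and $0<\varepsilon\le1$.

**Proposition 6** (Counting principle)**.** *Let $\Phi:\mathbb T^p\to V$ be continuous, and let $q>0$ and $\lambda\in\{0,1\}$ be arbitrary. If $u_Q\lesssim v_Q+v'_Q$ for two $(q,\lambda)$-sparse families, then*

$$e_m(\mathcal F(\Phi))\lesssim m^{-\beta}\big(\log^\lambda(2m)/m\big)^{1/q}.$$

In the application, $v_Q$ records the direct consequences of (S2) and (S3). The family $v'_Q$ records the cubes of side $t$ near $B$ for which $u_Q>t^\sigma$. We show that the number of these with $u_Q>t^\sigma/z$ is $O(t^{\nu-p}z^\zeta)$, up to one critical logarithm, where $\nu_*=\nu+\zeta(\sigma-s_0)$. The factor $z^\zeta$ is the gain over Theorem 2.

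*Remark 7 (Comparison under (†)).* If $\gamma^\star=s_1/p$, then $\gamma=\gamma^\star$ and $\lambda=0$. If $\gamma^\star<s_1/p$, then (†) forces $\sigma>s_0$, and

$$\gamma>\gamma^\star\iff\nu>\min\{1,M-s_0\}.$$

For example, take $p=10$, $\nu=2$, $M=2$, $s_1=\frac32$, $s_0=1$ and $\kappa=\frac14$. Theorem 2 gives $\gamma^\star=3/24$. The exact value is $\gamma=3/22$, and for a regular bad set it is $3/20$.

*Remark 8 (Beyond (†)).* Open Problem 19 of Anonymous (2026) singles out $p=10$, $\nu=1$, $s_1=\frac32$, $s_0=\frac54$, $\kappa=\frac14$. The decay exponents available there are about $0.602$ and $0.625$. The exact one is $\frac12+\frac5{36}\approx0.639$. Raising $\kappa$ to $\frac12$ lowers it to $\frac12+\frac5{38}$, so the formula of Theorem 2 is false in general without (†).

*Remark 9 (Other domains).* The upper-bound proofs control the hull of $\Phi([0,1]^p)$ using the hypotheses only on $[-1,2]^p$. They therefore apply to a compact parameter manifold under chartwise hypotheses, by adding finitely many hulls.

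## 4 ReLU Features with Smooth Pre-activations

Let $k\ge1$ be an integer and let $\phi_\theta(x)=g(\theta,x)_+^k$. Assume that $g$ is $C^{k+1}$ in $\theta\in\mathbb T^p$, with derivatives of orders $0,\dots,k+1$ bounded uniformly in $x$. Following Anonymous (2026), assume (S1) and the margin bounds

$$P_X(|g(\theta,X)|\le t)\lesssim t^{\alpha_0},\qquad P_X(|g(\theta,X)|\le t)\lesssim t^{\alpha_1}\rho(\theta)^{-\kappa'}\quad\text{if }\rho(\theta)\ge t,$$

where $0<\alpha_0\le\alpha_1\le1$ and $\kappa'\ge0$.

**Corollary 10.** *Theorem 4(a) holds in $L^2(P_X)$ with $M=k+1$, $s_i=k+\alpha_i/2$ and $\kappa=\kappa'/2$, for every $\kappa'$. If $B$ is a compact $C^1$ submanifold of codimension $\nu\ge1$ and $\kappa'<\nu(2k+\alpha_1)/p$, then*

$$e_m(\mathcal F(\Phi))\lesssim m^{-\frac12-\frac{2k+\alpha_1}{2p}}\qquad\text{for every }\alpha_0>0 .$$

*Proof.* We use the crossing argument of Anonymous (2026, Thm. 10). If $|g(\theta,x)|>C|h|$, then $g(\cdot,x)$ has constant sign on $[\theta,\theta+Mh]$, so the $M$-th difference of the feature at $x$ is $O(|h|^{k+1})$. Otherwise each term of the difference is $O(|h|^k)$. Hence

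$$\|\Delta_h^M\Phi(\theta)\|^2\lesssim|h|^{2k}P_X(|g(\theta,X)|\le C|h|)+|h|^{2k+2},$$

which gives (S2) and (S3). Since $a=1-\alpha_0/2<1$, Theorem 5 gives the second claim. □

The corollary is of interest for nonlinear $g$. For affine pre-activations on a bounded subset of $\mathbb R^d$, Siegel (2023) proves the uniform approximation rate $n^{-1/2-(2k+1)/(2d)}$ with $\ell^1$-bounded coefficients. Quantising those networks gives the same entropy exponent, up to a logarithm, for every $P_X$. We claim no new exponent in that case.

## 5 Learning Rates and Sharpness

Consider observations $Y_i=f^\star(X_i)+\xi_i$, $i\le n$, with independent $X_i\sim P_X$ and $\xi_i\sim N(0,1)$. Put

$$\mathcal R_n(\Phi)=\inf_{\hat f}\sup_{f^\star\in\mathcal F(\Phi)}\mathbb E\|\hat f-f^\star\|_{L^2(P_X)}^2 .$$

Let $\mathcal S^\infty$ consist of the maps in $\mathcal S(L^2(P_X))$ with $A=1$ and $\sup_\theta\|\phi_\theta\|_\infty\le1$.

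**Corollary 11.** *For every $P_X$ and $n\ge2$,*

$$\sup_{\Phi\in\mathcal S^\infty}\mathcal R_n(\Phi)\lesssim n^{-\frac{1+2\gamma}{2+2\gamma}}(\log n)^{\frac{\lambda\gamma}{1+\gamma}} .$$

*The reverse inequality holds if $P_X$ is uniform on $[0,1]$ and $C_B$ is as in Theorem 4(b).*

The passage from entropy to risk is standard and is given in Appendix D.

## 6 Discussion, Limitations, and Open Problems

**Scope.** Theorem 4 determines the best entropy bound that holds uniformly under (S0)–(S3). A particular feature family may have smaller entropy. Our extremal maps are not ridge features, so we do not address the lower-bound question for ridge features in Open Problem 18 of Anonymous (2026). The dependence on $M$ is necessary by Theorem 4(b). It arises because (S3) places no restriction on local polynomials of degree less than $M$.

**Open problem 12** (Individual maps at the thresholds)**.** In the two cases excluded from Theorem 4(c), can one map attain the worst-case order for every $m$?

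**Open problem 13** (A prescribed bad set)**.** Determine the exact order for a fixed set $B$ that is not covered by Theorem 5.

## Reproducibility Statement

No result relies on computation. Appendices A–D contain the remaining proofs and state the classical results they use.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## A Proof of Proposition 6

### A.1 Standard facts

We use two results on scalar polynomials.

- **Whitney's theorem** (DeVore & Lorentz, 1993, Ch. 6). A continuous function on an interval $I$ lies within $C_M\sup\{|\Delta_h^Mf(x)|:[x,x+Mh]\subset I\}$ of a polynomial of degree less than $M$, in the uniform norm.
- **The Remez inequality** (Brudnyi & Ganzburg, 1973). If $G$ is a measurable subset of a cube $Q$ with $|G|\ge|Q|/2$, then $\sup_Q|P|\le C\sup_G|P|$ for every polynomial $P$. The constant depends only on $p$ and the degree.

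Applying functionals extends the second result to $V$-valued polynomials.

**Lemma 14** (Finite dictionaries)**.** *If $\mathbb D$ consists of at most $N$ vectors in the unit ball of $V$, where $N\ge1$, then for all $\chi>0$ and $m\ge1$,*

$$e_m(\operatorname{aco}\mathbb D)\le C_\chi\, m^{-\beta}(N/m)^\chi .$$

*Proof.* We may take $N$ to be an integer. For $m\le N$, Carl (1985, Prop. 1) gives $e_m\lesssim(\log(1+N/m)/m)^\beta$. For $m>N$, refine the cover obtained at $m=N$ by a volume argument in $\operatorname{span}\mathbb D$. This gives $e_m\lesssim N^{-\beta}2^{-m/N}$. Both estimates imply the claim. □

### A.2 A decomposition from most fibres

**Lemma 15.** *There are sets $\mathbb D_Q\subset V$, each with $O(1)$ elements of norm $O(1)$, such that every $\theta$ has an expansion*

$$\Phi(\theta)=\sum_{Q\ni\theta}u_Q\,x_Q(\theta),\qquad x_Q(\theta)\in\operatorname{aco}\mathbb D_Q .$$

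*Proof.* *Local polynomials.* Let $Q$ be a dyadic cube other than the root. Divide each edge into $2M$ equal intervals. In direction $i$, choose nodes $z_{i,1},\dots,z_{i,M}$ independently and uniformly, one from each odd-numbered interval. Let $L_i$ be Lagrange interpolation in the $i$-th variable at these nodes.

The nodes are separated, so the Lagrange basis is uniformly bounded. Applying functionals gives $\|(1-L_i)\Phi\|\lesssim E(\ell)$ on each fibre $\ell$ in direction $i$. Put $P_Q=L_1\cdots L_p\Phi$. The identity

$$\Phi-P_Q=\sum_{i=1}^pL_1\cdots L_{i-1}(1-L_i)\Phi$$

shows that $\|\Phi(\theta)-P_Q(\theta)\|\lesssim\max E(\ell)$. The maximum is over at most $pM^p$ fibres, namely

$$\ell=(z_{1,k_1},\dots,z_{i-1,k_{i-1}},\ \cdot\ ,\theta_{i+1},\dots,\theta_p).$$

Take $\theta$ uniform in $Q$ and independent of the nodes. Each of these fibres has density at most $(2M)^p$ relative to a uniformly chosen fibre in its direction. So the probability that some $E(\ell)$ exceeds $u_Q$ is at most $p(2M^2)^p\eta=2^{-p-2}$. By Fubini's theorem we can fix the nodes so that

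$$\|\Phi-P_Q\|\lesssim u_Q\quad\text{outside a subset of $Q$ of measure at most }2^{-p-2}|Q|. \tag{2}$$

For the root take $P_Q=0$, so that (2) holds there too. By uniform continuity, $\sup_Q\|\Phi-P_Q\|\to0$ as the side of $Q$ tends to zero.

*Telescoping.* Let $\hat Q$ be the parent of $Q$. The exceptional sets in (2) for $Q$ and $\hat Q$ together cover at most half of $Q$. The Remez inequality therefore gives

$$\sup_Q\|P_Q-P_{\hat Q}\|\lesssim\max\{u_Q,u_{\hat Q}\}.$$

Interpolate this polynomial at a fixed grid of $M^p$ points in $Q$. Its values on $Q$ then lie in $\max\{u_Q,u_{\hat Q}\}$ times the absolutely convex hull of $M^p$ vectors of norm $O(1)$.

Now $\Phi=\sum_Q(P_Q-P_{\hat Q})\mathbf 1_Q$, the sum running over the non-root cubes. Assign each term to whichever of $Q$ and $\hat Q$ has the larger value of $u$. Each cube receives at most $2^p+1$ terms, all supported in that cube. Collecting their vectors, multiplied by $2^p+1$, defines $\mathbb D_Q$. □

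### A.3 Allocation across error levels

Put $N_l=2^{lq}(1+l)^\lambda$. Let $\mathbb D^l$ be the union of the sets $\mathbb D_Q$ over the cubes whose weight, in either family, lies in $(2^{-l-1},2^{-l}]$. By (1) and Lemma 15,

$$\#\mathbb D^l\lesssim N_l,\qquad \operatorname{aco}\Phi(\mathbb T^p)\subset C\sum_{l\ge0}2^{-l}\operatorname{aco}\mathbb D^l .$$

Fix $L\ge0$ and a small $\epsilon>0$. Put $y_l=N_L2^{-\epsilon|l-L|}$, and cover the $l$-th summand by $2^{\lceil y_l\rceil-1}$ balls. When $y_l\le1$, use one ball centred at zero. Adding the centres gives a cover of the sum by at most $2^{\sum_l y_l}\le2^{CN_L}$ balls. By Lemma 14 their radius is at most a constant times

$$\sum_l2^{-l}y_l^{-\beta}\Big(\frac{N_l}{y_l}\Big)^{\chi_l}=2^{-L}N_L^{-\beta}\sum_l2^{L-l}\Big(\frac{N_l}{N_L}\Big)^{\chi_l}2^{\epsilon(\beta+\chi_l)|l-L|}.$$

Choose $\chi_l=2/q$ for $l\le L$ and $\chi_l=1/(2q)$ for $l>L$. Then

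$$2^{L-l}(N_l/N_L)^{\chi_l}\le2^{-|l-L|/2}(1+|l-L|)^{1/(2q)},$$

so the last sum is bounded when $\epsilon$ is small. Thus $e_m\lesssim2^{-L}N_L^{-\beta}$ whenever $m\ge CN_L+1$. Taking the largest admissible $L$ proves the claim for large $m$. For bounded $m$ it follows from the boundedness of the hull. □

## B The Upper Bounds

By homogeneity, we may take $A$ to be a small constant. Whitney's theorem then gives, for segments of length at most one,

$$E(I)\le|I|^{s_0},\qquad E(I)\le|I|^{s_1}\operatorname{dist}(I,B)^{-\kappa}\quad\text{if }\operatorname{dist}(I,B)\ge c_0|I|. \tag{3}$$

We write $t$ for the side of a dyadic cube $Q$, so that $u_Q\le t^{s_0}$. Call $Q$ *near* if $\operatorname{dist}(Q,B)<c_0t$, and *far* otherwise. By (S1), for $R\ge t$,

$$\#\{Q\text{ of side }t:\operatorname{dist}(Q,B)\le R\}\lesssim R^\nu t^{-p}. \tag{4}$$

### B.1 The first sparse family

Put $\Omega(t,\rho)=\min\{t^{\bar s},t^{s_1}\rho^{-\kappa}\}$, with $\Omega(t,0)=t^{\bar s}$, and let $v_Q=\Omega(t,\operatorname{dist}(Q,B))$. For far cubes, (3) gives $u_Q\le v_Q$, since $t^{s_1}\operatorname{dist}(Q,B)^{-\kappa}\le t^\sigma$. For near cubes, $v_Q\asymp t^{\bar s}$.

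**Lemma 16.** *The family $(v_Q)$ is $(\bar q,\bar\lambda)$-sparse with weights $w_Q=v_Q$.*

*Proof.* For $\theta\in Q$ we have $v_Q\asymp\Omega(t,\rho(\theta))$. Indeed, both sides are comparable to $t^{\bar s}$ when $Q$ is near, and the two distances are comparable when $Q$ is far. Since $\Omega(2t,\rho)\ge2^{\bar s}\Omega(t,\rho)$, only $O(1)$ cubes containing $\theta$ have $v_Q$ in a given dyadic interval. This proves the first condition in (1).

Now count the cubes with $v_Q>\varepsilon$. Those with $t\ge\varepsilon^{1/s_1}$ number $O(\varepsilon^{-p/s_1})$. The others have $\varepsilon^{1/\bar s}<t<\varepsilon^{1/s_1}$. They can exist only if $\bar s<s_1$, in which case $\kappa>0$. They lie within distance $(t^{s_1}/\varepsilon)^{1/\kappa}\ge t$ of $B$. By (4), their number is at most a constant times

$$\sum_{\varepsilon^{1/\bar s}<t<\varepsilon^{1/s_1}}t^{-p}\,(t^{s_1}/\varepsilon)^{\nu/\kappa}\qquad(t\text{ dyadic}).$$

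At the two endpoints the summand equals $\varepsilon^{-(p-\nu(s_1-\bar s)/\kappa)/\bar s}$ and $\varepsilon^{-p/s_1}$. The larger of these is $\varepsilon^{-\bar q}$. The sum is geometric, and its ratio equals one exactly when $\kappa=\nu s_1/p$. In that case it has $O(\log(2/\varepsilon))$ terms. □

If $\sigma\le s_0$, then $\bar s=s_0$ and $u_Q\lesssim v_Q$ for all $Q$. Proposition 6 then proves Theorem 4(a) and the upper bound of Theorem 5. **For the rest of this appendix assume $\sigma>s_0$**, so that $b<a$ and $\bar s=\sigma$.

### B.2 Fibres near the bad set

For $0<\delta\le1$, let $W_\delta$ equal $\rho^{-b}$ outside $B_\delta$ and $\delta^{-a}$ on $B_\delta$. Then $W_\delta\ge\max\{\rho,\delta\}^{-b}$. We write $3Q$ and $3\ell$ for concentric dilates.

**Lemma 17.** *If $\ell$ is a fibre of a near cube and $0<\delta\le t$, then*

$$E(\ell)\lesssim t^{M-1}\int_{3\ell}W_\delta .$$

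*Proof.* Identify $\ell$ with $[0,t]$. On $3\ell$ we have $\rho\le Kt$, where $K=c_0+3\sqrt p$. Define

$$x_0=0,\qquad d_i=\max\{\rho(x_i),\delta\},\qquad h_i=\frac{d_i}{10K},\qquad x_{i+1}=x_i+h_i .$$

Let $n$ be the first index with $x_n\ge t$, and put $I_i=[x_i,x_{i+2}]$ for $i<n$. We have $h_i\le t/10$ for $i\le n$, so $I_i\subset3\ell$. Since $\rho$ is 1-Lipschitz, $h_{i+1}/h_i\in[0.9,1.1]$, and hence $|I_i|\le3h_i$.

We claim that

$$E(I_i)\lesssim h_i^{M-1}\int_{x_i}^{x_{i+1}}W_\delta . \tag{5}$$

If $[x_i,x_{i+1}]\subset B_\delta$, then $h_i\asymp\delta$ and the right side is comparable to $\delta^{M-a}=\delta^{s_0}$. The first bound in (3) applies.

Otherwise some point of $[x_i,x_{i+1}]$ has $\rho\ge d_i$, so $\operatorname{dist}(I_i,B)\ge d_i/2\ge c_0|I_i|$. The second bound in (3) gives $E(I_i)\lesssim h_i^\sigma=h_i^{M-b}$, while $W_\delta\gtrsim h_i^{-b}$ on $[x_i,x_{i+1}]$. This proves (5).

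Fix a functional $f$ of norm at most one. Choose polynomials $\pi_i$ of degree less than $M$ with $|f\circ\Phi-\pi_i|\le E(I_i)$ on $I_i$. On $I_i\cap I_{i+1}$, which has length $h_{i+1}$, the difference $\pi_{i+1}-\pi_i$ is bounded by $E(I_i)+E(I_{i+1})$. Extrapolating it to $[0,t]$ costs a factor $O((t/h_{i+1})^{M-1})$. Telescoping gives

$$\sup_\ell|f\circ\Phi-\pi_0|\lesssim\sum_{i<n}(t/h_i)^{M-1}E(I_i),$$

and (5) completes the proof. □

We draw two consequences for a near cube $Q$ other than the root.

Call $Q$ *$\delta$-blocked* if $|3Q\cap B_{2\delta}|>\frac12\eta\,\delta t^{p-1}$. If $3\ell$ meets $B_\delta$, then it contains a segment of length $\delta$ inside $B_{2\delta}$. So in an unblocked cube this happens for at most a fraction $\eta/2$ of the fibres in each direction. Applying Lemma 17 and Markov's inequality to the remaining fibres gives

$$u_Q\lesssim t^{M-p}\int_{3Q\setminus B_\delta}\rho^{-b}\qquad\text{if $\delta\le t$ and $Q$ is not $\delta$-blocked.} \tag{6}$$

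By (S1) and bounded overlap, the number of $\delta$-blocked cubes of side $t$ is $O(\delta^{\nu-1}t^{1-p})$.

The second consequence is

$$u_Q\lesssim t^{M-p}\int_{3Q\setminus B}\rho^{-b}\qquad\text{if }\nu>\min\{1,a\}. \tag{7}$$

For $\nu>1$ this follows from (6), since $Q$ is unblocked for small $\delta$. For $\nu>a$, apply Lemma 17 and Markov's inequality to all the fibres, and use $\int_{B_\delta}W_\delta\lesssim\delta^{\nu-a}\to0$.

### B.3 Counting rough cubes

Let $\zeta$ equal $0$, $\nu/b$ and $(\nu-1)/(b-1)$ in regimes (II), (III) and (IV) respectively. In each case,

$$\nu_*=\nu+\zeta(\sigma-s_0),\qquad 0\le\zeta\le\nu/b. \tag{8}$$

Let $\iota=1$ if $\nu=b>1$, and $\iota=0$ otherwise.

**Lemma 18.** *For $0<z\le1$, the number $N$ of near cubes of side $t<1$ with $u_Q>t^\sigma/z$ satisfies*

$$N\lesssim t^{\nu-p}z^\zeta\log^\iota(2/z).$$

*Proof.* In regime (II) this is (4). Otherwise, put $\delta_1=C_1tz^{1/b}$ with $C_1$ large. The region $\{\rho>\delta_1\}$ contributes at most $Ct^M\delta_1^{-b}\le t^\sigma/(2z)$ to the bounds (6) and (7). Summing (6) over the unblocked cubes being counted, and using bounded overlap, gives

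$$N\lesssim\delta^{\nu-1}t^{1-p}+z\,t^{b-p}\int_{\{\delta<\rho\le\delta_1\}}\rho^{-b}\qquad(0<\delta\le t). \tag{9}$$

By (7), the same estimate holds with $\delta=0$ and the first term omitted. By (S1), the shell $\{R/2<\rho\le R\}$ contributes $O(R^{\nu-b})$ to the integral. There are three cases.

- If $\nu>b$, take $\delta=0$. Then $N\lesssim zt^{b-p}\delta_1^{\nu-b}\asymp t^{\nu-p}z^{\nu/b}$.
- If $1<\nu<b$, take $\delta=tz^{1/(b-1)}$. The integral is $O(\delta^{\nu-b})$, and both terms of (9) are $O(t^{\nu-p}z^{(\nu-1)/(b-1)})$.
- If $\nu=b$, then $\nu<a$, so regime (III) forces $\nu>1$. Take $\delta=tz^{1/(b-1)}$ again. The integral is $O(\log(2/z))$, so $N\lesssim t^{\nu-p}z\log(2/z)$. □

### B.4 Proof of Theorem 4(a)

We first show that

$$p-\nu<q\sigma. \tag{10}$$

If $\zeta<q$, then (8) gives $p-\nu\le qs_0+\zeta(\sigma-s_0)<q\sigma$. If $\zeta\ge q$, then $\nu\ge qb$. Since $p\le qs_1<qM$, we get $p-\nu<q(M-b)=q\sigma$.

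Here $\bar q=\max\{p/s_1,(p-\nu)/\sigma\}$, and the two entries are equal when $\bar\lambda=1$. By (10), $\bar q\le q$, with strict inequality when $\bar\lambda=1$. Lemma 16 therefore shows that $(v_Q)$ is $(q,0)$-sparse.

Let $v'_Q=u_Q$ if $Q$ is near and $u_Q>t^\sigma$, and let $v'_Q=0$ otherwise. In particular $v'$ vanishes at the root. We have $u_Q\lesssim v_Q+v'_Q$, so it remains to show that $(v'_Q)$ is $(q,\lambda)$-sparse.

Choose $\zeta'\in[0,\zeta]$ with $\zeta'<q$ and

$$p-\nu-\zeta'(\sigma-s_0)\le qs_0. \tag{11}$$

If $\zeta<q$, take $\zeta'=\zeta$. Otherwise take $\zeta'$ slightly below $q$, which makes (11) strict by (10). When $\iota=1$ and $\lambda=0$, (11) is strict for either choice, because then $p-\nu_*=p-a<qs_0$.

For $0<y\le1$, apply Lemma 18 with $z=\min\{1,t^{\sigma-s_0}/y\}$. Since $z^\zeta\le z^{\zeta'}$ and $z\ge t^{\sigma-s_0}$,

$$
\begin{aligned}
\#\{Q\text{ of side }t:v'_Q>y\,t^{s_0}\}&\lesssim y^{-\zeta'}t^{\nu-p+\zeta'(\sigma-s_0)}\log^\iota(2/t)\\
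&\lesssim y^{-\zeta'}t^{-qs_0}\log^\lambda(2/t).
\end{aligned}
\tag{12}
$$

Fix $\epsilon\in(0,1)$ with $\zeta'':=\zeta'/(1-\epsilon)<q$, and put

$$w_Q=(v'_Q)^{1-\epsilon}\,t^{\epsilon s_0}\le t^{s_0}.$$

Then $v'_Q=w_Q\,(w_Q/t^{s_0})^{\epsilon/(1-\epsilon)}$. Each $\theta$ lies in one cube of each side, so the sum in (1) is at most

$$2^{-l}\sum_{t^{s_0}>2^{-l-1}}\big(2^{-l}/t^{s_0}\big)^{\epsilon/(1-\epsilon)}\lesssim2^{-l}.$$

Finally, (12) with $y=(\varepsilon/t^{s_0})^{1/(1-\epsilon)}$ gives

$$\#\{Q:w_Q>\varepsilon\}\lesssim\sum_{t^{s_0}>\varepsilon}(t^{s_0}/\varepsilon)^{\zeta''}\,t^{-qs_0}\log^\lambda(2/t)\lesssim\varepsilon^{-q}\log^\lambda(2/\varepsilon).$$

Proposition 6 now applies. □

### B.5 The upper bound of Theorem 5

It suffices to show that $u_Q\lesssim t^\sigma$ for near cubes other than the root. Then $u_Q\lesssim v_Q$ for all cubes, and Lemma 16 and Proposition 6 apply.

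If $\nu>1$, regularity shows that no cube is $ct$-blocked, for a small constant $c$. So (6) gives $u_Q\lesssim t^{M-b}=t^\sigma$. If $\nu>a$, then $\nu>b$, and summing over dyadic shells gives $\int_{3Q\setminus B}\rho^{-b}\lesssim t^{p-b}$. So (7) gives the same bound.

Finally, assume (†), with any value of $\sigma$. Then $\bar\lambda=0$. Also, either $\bar s=s_1$, or $\nu(s_1-\bar s)/\kappa>p(s_1-\bar s)/s_1$. In both cases $\bar q=p/s_1$. □

## C The Lower Bounds

We construct maps with $c_0=1$ and $A=O(1)$. Rescaling gives any prescribed $A$, and increasing $c_0$ only enlarges the class.

### C.1 Disjoint bumps

Let $f_1,f_2,\dots$ be continuous scalar functions with disjoint supports, which we call bumps. Put $\Phi=\sum_if_i\mathbf e_i$, where $(\mathbf e_i)$ is the unit basis of $\ell_\tau$. A difference stencil meets at most $M+1$ supports. Thus (S0), (S2) and (S3) for $\Phi$ follow from the same bounds for the individual bumps.

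If $m$ of the bumps have height at least $\varepsilon$, then

$$e_m(\mathcal F(\Phi))\gtrsim\varepsilon\,m^{-\beta}. \tag{13}$$

Indeed, the projection of $\mathcal F(\Phi)$ onto those coordinates contains the $\ell_1^m$ ball of radius $\varepsilon$. The $m$-th root of the volume ratio of the unit balls of $\ell_1^m$ and $\ell_\tau^m$ is comparable to $m^{-\beta}$, which gives (13). Adding further coordinates to $\Phi$ does not affect this argument.

### C.2 A prescribed bad set

Let $|B_\delta|\asymp\delta^\nu$. For each small dyadic $\varepsilon$ we construct a layer of $\gtrsim\varepsilon^{-\bar q}\log^{\bar\lambda}(1/\varepsilon)$ disjoint bumps of height $\varepsilon$.

*One layer.* Put $R_\varepsilon=\varepsilon^{(s_1-\bar s)/(\kappa\bar s)}$ if $\bar s<s_1$, and $R_\varepsilon=1$ otherwise. For $R_\varepsilon\le R\le1$, let $t_R=(\varepsilon R^\kappa)^{1/s_1}$. Then

$$\varepsilon^{1/\bar s}\le t_R\le R,$$

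where the second inequality follows from $R^\sigma\ge R_\varepsilon^{\bar s}\ge\varepsilon$.

A maximal $t_R$-separated subset of $B_R$ has $\gtrsim R^\nu t_R^{-p}$ points. At each of them, place a rescaled copy of a fixed smooth bump, with height $\varepsilon$ and radius $t_R/(4K)$. Here $K\ge4$ is a constant. For one of the choices $R=1$ and $R=R_\varepsilon$, the count is $\gtrsim\varepsilon^{-\bar q}$. This suffices when $\bar\lambda=0$.

When $\bar\lambda=1$, we have $\nu>0$, and $R^\nu t_R^{-p}=\varepsilon^{-\bar q}$ for every $R$. Choose $K$ so large that $|B_R\setminus B_{R/K}|\gtrsim R^\nu$. Take the centres in $B_R\setminus B_{R/K}$, and use every $R=K^{-2i}\in[R_\varepsilon,1]$. The supports lie in the disjoint shells $\{R/(2K)<\rho<2R\}$, and there are $\gtrsim\log(1/\varepsilon)$ shells.

*All layers.* Let $\Phi$ be the sum of the layers, with a separate coordinate for each bump. It is bounded because the heights are summable. If a stencil meets a bump with parameter $R$, then $D\le2R$, and so

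$$t_R\gtrsim\max\{\varepsilon^{1/\bar s},(\varepsilon D^\kappa)^{1/s_1}\}.$$

The difference of that bump is $O(\varepsilon\min\{1,(|h|/t_R)^M\})$. For $0<s<M$ and $T>0$,

$$\sum_{\varepsilon\text{ dyadic}}\varepsilon\min\{1,(T/\varepsilon)^{M/s}\}\lesssim T .$$

Taking $(s,T)=(\bar s,|h|^{\bar s})$ gives (S2), and taking $(s,T)=(s_1,|h|^{s_1}D^{-\kappa})$ gives (S3). Now (13) proves the lower bound of Theorem 5. The construction does not use regularity or the condition $\nu>\min\{1,a\}$.

*Consequences for Theorem 4.* A suitable $B$ exists for every $\nu$: the torus, a point, or a product of $p$ self-similar Cantor sets of dimension $1-\nu/p$. This proves Theorem 4(b,c) when $\sigma\le s_0$, and it gives the lower bound $m^{-\beta-s_1/p}$ in all cases. If $\nu=0$, take $B=\mathbb T^p$, so that (S3) is vacuous, and apply the construction with $(s_1,\kappa)$ replaced by $(s_0,0)$.

It remains to treat

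$$\sigma>s_0,\qquad 0<\nu\le\nu_*<p,\qquad q=(p-\nu_*)/s_0 .$$

In this case $\lambda=1$ exactly when $\nu=b>1$.

### C.3 Blocks of splines

For each small $t$, we will construct a *block* of

$$N_t\asymp t^{\nu_*-p}\log^\lambda(1/t)$$

bumps of height at least $t^{s_0}$, together with a bad set $B^t$. For each $m$, choosing $t$ with $m\le N_t\lesssim m$ and applying (13) then proves Theorem 4(b).

The bumps occupy distinct cells of side $t$. The cells are packed into a cube $U_t\supset B^t$ of volume $O(N_tt^p)$. This volume is $O(t^\nu)$, since $\nu_*>\nu$ when $\lambda=1$. For $t\le r\le1$ we therefore have

$$|(B^t)_r|\lesssim|U_t|+r^p\lesssim r^\nu .$$

So (S1) needs checking only for $r\le t$.

We use the simplex spline $S$ with $M+p$ knots in general position (Micchelli, 1980). It is a bounded, compactly supported probability density. It agrees with a polynomial of total degree less than $M$ on each cell of a finite hyperplane arrangement, and it belongs to $C^{M-2}$ when $M\ge2$.

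Scale $S$ so that its support lies in $\{|x|<1/8\}$. Let $Z$ be the union of the hyperplanes, intersected with $\{|x|\le1/8\}$. Then $S$ is locally polynomial off $Z$. The weak derivative $\nabla^{M-1}S$ is bounded and is constant on each cell. Consequently,

$$|\Delta_h^MS|\lesssim\min\{1,|h|^{M-1}\}\le|h|^{s_0}\qquad\text{if }a\ge1. \tag{14}$$

Each bump will have the form $f(\theta)=t^{s_0}F((\theta-\theta_i)/t)$. Here $\theta_i$ is the centre of a cell, and $F$ is a continuous probability density supported in $\{|x|\le1/4\}$. In particular $\sup f\ge t^{s_0}$.

### C.4 Regime (II)

If $a\ge1$, take $F=S$ and $Z'=Z$.

If $a<1$, let $\mu$ be the natural measure on a self-similar Cantor set $\Gamma\subset[0,1/8]$ of dimension $1-a$. Thus $\mu(J)\lesssim|J|^{1-a}$ for intervals $J$, and $|\Gamma_r|\lesssim r^a$. Choose a unit vector $e$ parallel to none of the hyperplanes, and put

$$F(x)=\int S(x-ye)\,d\mu(y),\qquad Z'=Z+\Gamma e .$$

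The values of $y$ for which $[x-ye,x+h-ye]$ meets a given hyperplane lie in an interval of length $O(|h|)$. Hence $\nabla^{M-1}F$ is Hölder continuous of order $1-a$, and $|\Delta_h^MF|\lesssim|h|^{M-a}=|h|^{s_0}$.

In both cases the bumps satisfy (S2). Moreover, $F$ is locally a polynomial of degree less than $M$ off $Z'$, and $|Z'_r|\lesssim r^{\min\{1,a\}}$ for $r\le1$.

Use $N_t=\lfloor t^{\nu-p}\rfloor$ cells and put $B^t=\bigcup_i(\theta_i+tZ')$. On a segment that misses $B^t$, each bump is a single polynomial of degree less than $M$. Its $M$-th differences vanish there, so (S3) holds. For $r\le t$,

$$|(B^t)_r|\lesssim N_tt^p(r/t)^{\min\{1,a\}}\le r^\nu(r/t)^{\min\{1,a\}-\nu}\le r^\nu . \tag{15}$$

### C.5 Regimes (III) and (IV)

For $0<w\le1$, let $F_w$ be the convolution of $S$ with a standard mollifier of radius $w/8$. Then $|\nabla^MF_w|\lesssim1/w$, and $\nabla^MF_w$ vanishes outside $Z_{w/8}$. Define

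$$\delta_w=(wt^a)^{1/b},\qquad N(w)=\big\lfloor\delta_w^\nu/(wt^p)\big\rfloor .$$

When $b>1$, also put $w_0=t^{(a-b)/(b-1)}$. We use $N(w)$ cells with profile $F_w$ for each $w$ in the following table.

| case | values of $w$ | order of $N(w)$ |
|---|---|---|
| (III), $\nu>b$ | $w=1$ | $t^{\nu a/b-p}$ |
| (III), $\nu=b>1$ | all dyadic $w\in[w_0,1]$ | $t^{a-p}$ |
| (IV) | $w=w_0$ | $t^{\nu-p}w_0^{\nu-1}$ |

Each entry of the last column equals $t^{\nu_*-p}$, and the middle row has $\asymp\log(1/t)$ values of $w$. So the total has the required order. In every row $\delta_w\le wt$.

In a cell with profile $F_w$, take a maximal $\delta_w$-separated subset of $\theta_i+tZ_{w/8}$. It has $O(wt^p\delta_w^{-p})$ points, because $\delta_w\le wt$. Let $B^t$ be the union of these finite sets.

*Condition (S2).* The profile $F_1$ is a fixed smooth function with compact support. Values $w<1$ occur only when $a>b>1$, and then $F_w$ inherits (14).

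*Condition (S3).* Wherever $\nabla^Mf\ne0$ we have $\rho\le\delta_w$. Therefore

$$|\nabla^Mf|\lesssim\frac1{wt^a}=\delta_w^{-b}\le\rho^{-b}.$$

For $D\ge|h|$ this gives $|\Delta_h^Mf|\lesssim|h|^MD^{-b}\le|h|^{s_1}D^{-\kappa}$.

*Condition (S1).* Consider the $r$-neighbourhood of the points in one cell. For $r\le\delta_w$ its measure is $O(wt^p(r/\delta_w)^p)$. For $\delta_w\le r\le t$ its measure is $O((wt+r)t^{p-1})$. The latter is $O(wt^p\,r/\delta_w)$ in general, and it is $O(t^p)$ when $w=1$.

Multiplying by $N(w)$, the cells with a given $w$ contribute at most a constant times

$$r^\nu\min\{r/\delta_w,\ \delta_w/r\}^{c}\qquad(r\le t). \tag{16}$$

Here $c=\min\{p-\nu,\nu\}$ in the first row, and $c=\min\{p-\nu,\nu-1\}$ in the other two. In all rows $c>0$. In the middle row the numbers $\delta_w$ form a geometric progression, so the sum of (16) over $w$ is still $O(r^\nu)$. This completes the proof of Theorem 4(b). □

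### C.6 One map for all $m$

Exclude the cases $\nu=\min\{1,a\}$ and $\nu=b>1$. Then $U_t$ has side $O(t^{\nu_*/p})$. Place the blocks for all small dyadic $t$ disjointly along a coordinate axis, with $U_t$ within distance $O(t^{\nu_*/p})$ of the origin. Let $B=\{0\}\cup\bigcup_tB^t$, which is closed.

The bumps have disjoint supports, and each still satisfies (S3) because the bad set has only grown. It remains to check (S1) at radius $r$.

- The origin and the blocks with $t<r$ contribute $O((r^{\nu_*/p}+r)^p)=O(r^\nu)$.
- In regime (II), the blocks with $t\ge r$ contribute $O(r^\nu)$ by (15), since $\nu<\min\{1,a\}$.
- In regimes (III) and (IV), those blocks contribute $O(r^\nu)$ by (16), since $\delta_w$ is a fixed positive power of $t$.

The resulting map contains every block, so (13) proves Theorem 4(c). □

## D Entropy to Squared Risk

Choose an integer $m$ with $m^{2+2\gamma}\asymp n(\log n)^{2\lambda\gamma}$. Then $m/n$ has the order claimed in Corollary 11, and $r_m^2\asymp m/n$ when $\beta=1/2$.

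*Upper bound.* For a uniformly bounded class with Gaussian noise, the minimax squared $L^2(P_X)$ risk is at most a constant times $\varepsilon^2+n^{-1}\log\mathcal N(\varepsilon)$ for every $\varepsilon>0$, where $\mathcal N$ is the $L^2(P_X)$ covering number (Yang & Barron, 1999). Theorem 4(a) therefore gives $\mathcal R_n(\Phi)\lesssim r_m^2+m/n\asymp m/n$.

*Lower bound.* Keep $m$ bumps from a single layer or block of Appendix C, with heights at least $\varepsilon\asymp(\log^\lambda(2m)/m)^\gamma$. Replace the vectors $\mathbf e_i$ by Rademacher functions $\psi_i$ on $[0,1]$. These are orthonormal and bounded, so after rescaling by a constant the map belongs to $\mathcal S^\infty$.

Its hull contains the hypercube $\{c\varepsilon m^{-1}\sum_{i\le m}\pm\psi_i\}$. Adjacent vertices have squared distance $\asymp\varepsilon^2/m^2\asymp1/n$, so the corresponding $n$-sample laws have bounded Kullback–Leibler divergence. By Assouad's lemma (Tsybakov, 2009, Ch. 2), every estimator of the signs then makes $\gtrsim m$ errors in expectation at some vertex. Hence $\mathcal R_n(\Phi)\gtrsim m/n$. □
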